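# Loss Landscape of Shallow ReLU-like Neural Networks with Two Outputs: Universality, Flat Saddles, and a Single Escape Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how complicated the empirical squared loss of a one-hidden-layer ReLU-like network can be near a stationary point that contains an escape neuron. With one output, Wu, Şimşek and Ged showed that such a point is a saddle with second-order descent. We show that, with two outputs, it can be as complicated as an arbitrary polynomial, even where the loss is differentiable. Up to a positive factor and a sum of squares, every polynomial in $p$ variables is the local form of the loss of a network with $p+5$ hidden neurons. The cube of every polynomial occurs in a fixed input dimension, at a point with exactly one escape neuron. Consequently, six neurons suffice for saddles of every order, and some saddles admit no descent along any ray. In fixed input dimension, the worst-case order of a saddle is exponential in the width. Moreover, deciding local minimality is complete for the universal theory of the reals, already with a single escape neuron.

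## 1 Introduction

Stationary points cause plateaus in training, so it matters which of them can be escaped and how fast. For one-hidden-layer ReLU-like networks, Wu, Şimşek and Ged (2025) addressed this with *escape neurons*, which are defined by first-order conditions. A stationary point without one is a local minimum (their Theorem 4.2). If the output is scalar, one escape neuron suffices to make the loss fall quadratically along a ray (their Corollary 4.4). They left vector outputs open, and suggested that local minima with escape neurons, called *type-2*, are rare if they exist at all.

One might expect a higher-order version of their criterion to cover vector outputs. We therefore ask which local shapes the loss can take once an escape neuron is present. With two outputs, every polynomial shape occurs.

The reason is that an output weight now has a direction. The input weights enter the network linearly on each activation region and can be eliminated. What remains is a function of directions in the plane, and such directions suffice to perform arithmetic.

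### 1.1 Related Work

**Stationary Points.** Saddles of shallow linear networks are strict, while deeper linear networks have non-strict ones (Kawaguchi, 2016). Tinaz et al. (2026) describe non-strict saddles of a ReLU population loss with frozen output weights. Ding et al. (2026) study when neuron splitting produces minima or saddles. Yun et al. (2019) test second-order stationarity for shallow ReLU-like networks. Our results show that no test of bounded order decides local minimality for these networks once there are two outputs.

**Complexity.** Local minimality is co-NP-hard for general quartics (Murty and Kabadi, 1987; see also Anandkumar and Ge, 2016). Tian and So (2023) and Ye (2026) prove co-NP-hardness and W[1]-hardness of local tests for piecewise affine functions and convolutional losses. There the hardness comes from kinks, whereas our points are differentiable.

The closest work is Bertschinger et al. (2023), following Abrahamsen et al. (2021). They prove that *global* training of shallow ReLU networks with two inputs and two outputs is $\exists\mathbb R$-complete, and they use the second output to create nonlinear constraints. That result concerns whether a good fit exists. It does not determine the shape of the loss near a given stationary point.

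**Universality.** Czarnecki et al. (2019) find approximate copies of arbitrary patterns in low-dimensional slices of deep-network losses. A slice does not determine the type of a stationary point, while our normal forms hold on full neighborhoods. We borrow arithmetic with lines from von Staudt and Mnëv (1988), and the elimination of linear parameters from Golub and Pereyra (1973). Our inputs are built with Gale duality and the moment curve.

### 1.2 Main Contribution

For every ReLU-like activation and two outputs, we prove the following.

- Every polynomial in $p$ variables describes the loss of a network of width $p+5$. Its cube does so in a fixed input dimension with one escape neuron.
- Saddles can have any order at width six, can be invisible along all rays, and can attract open sets of gradient flow trajectories. In fixed input dimension, their largest order at width $m$ is $2^{\Theta(m)}$.
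- Type-2 local minima exist, and recognizing them is $\forall\mathbb R$-complete.

## 2 Setup

**Network Architecture.** The network has a set $I$ of $m$ hidden neurons and a set $J$ of outputs. It computes
$$\hat{\mathbf y}(\mathbf P;\mathbf x)=\sum_{i\in I}\mathbf h_i\,\rho(\mathbf w_i\cdot\mathbf x),\qquad \mathbf w_i\in\mathbb R^d,\quad \mathbf h_i\in\mathbb R^{|J|}.$$
The parameter $\mathbf P\in\mathbb R^D$ collects all weights. The activation is $\rho(z)=\alpha^+z$ for $z\ge0$ and $\rho(z)=\alpha^-z$ for $z<0$. We fix any slopes with $\alpha:=\alpha^+-\alpha^-\ne0$. Unless stated otherwise, $|J|=2$.

**Loss Function.** For samples $(\mathbf x_k,\mathbf y_k)_{k\in K}$, put $\mathbf e_k=\hat{\mathbf y}(\mathbf P;\mathbf x_k)-\mathbf y_k$ and
$$\mathcal L(\mathbf P)=\tfrac12\sum_{k\in K}\|\mathbf e_k\|^2 .$$

## 3 Stationary Points

### 3.1 Escape Neurons at Smooth Points

A point is *stationary* if all one-sided directional derivatives of $\mathcal L$ there are non-negative. A *saddle* is a stationary point that is not a local extremum.

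We call a point *smooth* if $\mathbf w_i\cdot\mathbf x_k\ne0$ for all $i,k$. Near such a point $\mathcal L$ is a polynomial. Let $\rho'_{ik}$ be the slope of $\rho$ at $\mathbf w_i\cdot\mathbf x_k$, and set
$$\mathbf D_i=\sum_k\rho'_{ik}\,\mathbf e_k\mathbf x_k^\top .$$
The rows of $\mathbf D_i$ are the vectors $\mathbf d_{ji}$ of Wu et al. At a smooth stationary point, their definition reads as follows: $i$ is an *escape neuron* if some $\mathbf v\perp\mathbf w_i$ satisfies $\mathbf h_i^\top\mathbf D_i\mathbf v=0$ and $\mathbf D_i\mathbf v\ne0$.

**Lemma 3.1.** *Let $\overline{\mathbf P}$ be a smooth stationary point, with $|J|$ arbitrary. Then $i$ is an escape neuron if and only if $\mathbf D_i\ne0$. If there are $n$ escape neurons, all with non-zero output weights, then the Hessian has at most $n(|J|-1)$ negative eigenvalues.*

The proof is in Appendix A.

### 3.2 Describing a Stationary Point

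**Definition 3.2.** Let $f$ be a real polynomial on $\mathbb R^p$ with $f(0)=0$. A smooth point $\overline{\mathbf P}$ *realizes* $f$ if there are analytic coordinates $(\xi,z,\eta)$ centered at $\overline{\mathbf P}$, with $\xi\in\mathbb R^p$, and an analytic function $u>0$, such that near $\overline{\mathbf P}$
$$\mathcal L-\mathcal L(\overline{\mathbf P})=u\,f(\xi)+\|z\|^2 .$$

Such a point is stationary exactly when $\nabla f(0)=0$. It is a local minimum exactly when $0$ is a local minimum of $f$.

**Definition 3.3.** A saddle $\overline{\mathbf P}$ has *order* $r$ if
$$\mathcal L(\overline{\mathbf P})-\min_{\|\mathbf P-\overline{\mathbf P}\|\le\delta}\mathcal L(\mathbf P)\asymp\delta^r\qquad(\delta\searrow0).$$

The left side is a positive semialgebraic function of $\delta$, so every saddle has an order. By Corollary 4.4 of Wu et al., the order is two whenever $|J|=1$.

## 4 Main Results

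We first determine which local shapes occur (Section 4.1). We then draw consequences for saddle escape (Section 4.2) and for testing local minimality (Section 4.3).

### 4.1 Properties of Stationary Points

**Theorem 4.1.** *For every polynomial $f$ on $\mathbb R^p$ with $f(0)=0$, there is a data set for which a two-output network of width $p+5$ has a point realizing $f$.*

The input dimension in Theorem 4.1 grows with $f$. The next result fixes it, and also reduces the number of escape neurons to one.

A *circuit* starts from $\xi_1,\dots,\xi_p$ and has gates $v=\beta v'+\beta'v''$, with real constants $\beta,\beta'$, and gates $v=v'v''$. Every polynomial with $f(0)=0$ is computed by a circuit.

**Theorem 4.2.** *Let $f$ be computed by a circuit with $s$ gates. There is a data set in input dimension $d=476$ for which a two-output network of width $O(p+s)$ has a stationary point that realizes $f^3$ and has exactly one escape neuron. If $\alpha^\pm$ and the circuit are rational, then rational data and weights can be computed in polynomial time.*

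**Remark 4.3.** The theorems are proved in Appendices C and D, using a construction from Appendix B. All output weights in them are non-zero. Among such points, Lemma 3.1 shows that realizing $-\|\xi\|^2$ takes at least $p$ escape neurons. Hence the width in Theorem 4.1 is optimal up to the additive constant, and $f^3$ cannot be replaced by $f$ in Theorem 4.2. The cube has the same sign as $f$, so it preserves local minimality. In particular, $f=\xi^2$ yields a type-2 local minimum.

### 4.2 Saddle Escape

The following corollaries are proved in Appendix E.

**Corollary 4.4.**

1. *For every integer $r\ge2$, there is a data set for which a network of width six has a smooth saddle of order $r$.*
2. *For $d=476$, the supremum of the orders of saddles at width $m$, over all data sets, is $2^{\Theta(m)}$. The lower bound holds at smooth points with one escape neuron.*

Wu et al. classify stationary points by expanding the loss along rays. With two outputs, the loss can fail to decrease along every ray from a saddle.

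**Corollary 4.5.** *For every $n\ge1$, there is a data set for which a network of width seven has a smooth saddle $\overline{\mathbf P}$ with the following property. Every polynomial path $\mathbf P(t)$ of degree at most $n$ with $\mathbf P(0)=\overline{\mathbf P}$ satisfies $\mathcal L(\mathbf P(t))\ge\mathcal L(\overline{\mathbf P})$ for all sufficiently small $t\ge0$.*

Near a smooth strict saddle, almost every trajectory of gradient flow leaves, typically in time logarithmic in its initial distance. Both features can fail here.

**Corollary 4.6.** *Consider gradient flow at width six.*

1. *For each integer $r\ge3$, there are a data set and a saddle such that every trajectory starting within distance $\delta$ of the saddle stays in a fixed neighborhood for time at least $c\,\delta^{2-r}$. Here $c>0$ is independent of the small number $\delta$.*
2. *For some data set, a non-empty open set of initial points converges to smooth saddles.*

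### 4.3 Testing Local Minimality

The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding universal sentences over the reals. It contains co-NP, and its complementary class is $\exists\mathbb R$.

**Theorem 4.7.** *Fix rational $\alpha^+\neq\alpha^-$. Given rational data and a rational $\overline{\mathbf P}$, deciding whether $\overline{\mathbf P}$ is a local minimum is $\forall\mathbb R$-complete. It remains so when $d=476$, $|J|=2$, and $\overline{\mathbf P}$ is a smooth stationary point with exactly one escape neuron.*

The proof is in Appendix F. Both counts are the smallest possible. With one output, or with no escape neuron, the theorem of Wu et al. decides the question at smooth points in polynomial time, by computing the matrices $\mathbf D_i$.

**Remark 4.8.** Larger input dimensions follow by appending zeros to the inputs. For $|J|>2$, append zeros to the targets and output weights. The new outputs add a non-negative term that vanishes when their weights do. Local minimality, order and escape neurons are therefore unchanged.

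## 5 Summary and Discussion

The escape-neuron criterion marks a sharp boundary. On one side, first-order quantities classify stationary points. One more output and one escape neuron make the classification as hard as it is for arbitrary polynomials.

These are worst-case results on constructed data, and we make no claim about typical data. For some analytic activations, generic problems are known to be Morse away from redundant parameters (Benning and Dereich, 2025). We have not optimized the constant $476$. It would be interesting to know whether Theorem 4.7 holds for $d=2$.

# Appendix

## A Proof of Lemma 3.1

Evaluate $\mathbf D_i$ at $\overline{\mathbf P}$. Stationarity says $\mathbf D_i\overline{\mathbf w}_i=0$ and $\overline{\mathbf h}_i^\top\mathbf D_i=0$, which gives the first claim. Expanding the squares gives, near $\overline{\mathbf P}$,
$$\mathcal L(\mathbf P)-\mathcal L(\overline{\mathbf P})=\sum_i\mathbf h_i^\top\mathbf D_i\mathbf w_i+\tfrac12\sum_k\|\hat{\mathbf y}(\mathbf P;\mathbf x_k)-\hat{\mathbf y}(\overline{\mathbf P};\mathbf x_k)\|^2 .$$
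The first sum vanishes if $\mathbf h_i\in\mathbb R\overline{\mathbf h}_i$ for every escape neuron $i$. So the Hessian is positive semidefinite on a subspace of codimension $n(|J|-1)$. ∎

## B Gadgets and Their Realization

Negating all input weights replaces $(\alpha^+,\alpha^-)$ by $(-\alpha^-,-\alpha^+)$. We may therefore assume $\alpha^+\ne0$. Below, $\Pi_{\mathcal E}$ denotes the orthogonal projection onto $\mathcal E$.

### B.1 Gadgets

Fix a set of *main* neurons, with output weights $H=(\mathbf h_i)$ near a base value $\overline H$.

**Definition B.1.** A *gadget* consists of:

- $q$ *slots* and a subspace $\mathcal N\subseteq\mathbb R^q$;
- an assignment $l\mapsto i(l)$ of some of the slots to main neurons;
- a target $Y\in(\mathbb R^2)^q$.

Its *space* and *value* are
$$\mathcal E(H)=\{E\in\mathcal N\otimes\mathbb R^2:\ \mathbf h_{i(l)}\cdot E_l=0\text{ for all assigned }l\},\qquad V(H)=\|\Pi_{\mathcal E(H)}Y\|^2 .$$
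It is *regular* if $\dim\mathcal E(H)$ is constant near $\overline H$.

Thus each slot holds a planar vector, and the slots obey linear relations with scalar coefficients. A slot assigned to $i$ must lie on the line $\ell_i=\mathbf h_i^\perp$. The value of a regular gadget is analytic. A direct sum of gadgets is a gadget whose value is the sum of their values.

**Lemma B.2.** *Take $M$ regular gadgets with at most $q$ slots each. Suppose each main neuron occurs in at most $\Delta\ge1$ of them. Then there are a data set in dimension $4q(2\Delta+1)$, a network consisting of the main neurons and $2M$ helper neurons, and a smooth point $\overline{\mathbf P}$ with main output weights $\overline H$, such that the following hold.*

1. *In analytic coordinates $(H,z,\eta)$ near $\overline{\mathbf P}$, with $z(\overline{\mathbf P})=0$, we have $\mathcal L=2\sum_gV_g(H)+\|z\|^2$.*
2. *Put $\overline E_g=\Pi_{\mathcal E_g(\overline H)}Y_g$. At $\overline{\mathbf P}$, we have $\mathbf D_i\ne0$ if and only if $i$ is a main neuron assigned to a slot $l$ of a gadget $g$ with $\overline E_{gl}\ne0$.*

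*If the gadgets, $\overline H$ and $\alpha^\pm$ are rational, the construction is rational and takes polynomial time.*

### B.2 Proof of Lemma B.2

Pad each gadget to $q$ slots with unassigned slots forced to be zero.

**Inputs.** Samples are indexed by $(g,l,\nu)$, where $g\le M$, $l\le q$ and $\nu\le4$. Those with the same $g$ form *block* $g$. Let $\kappa=(1,-1,1,-1)$, and define $\mathcal S_g\subseteq\mathbb R^{q\times4}$ by
$$\mathcal S_g^\perp=\{(\kappa_\nu\beta_l)_{l,\nu}:\ \beta\in\mathcal N_g\}.$$
Then $\mathcal S_g$ contains every $\phi$ with $\sum_\nu\kappa_\nu\phi_{l\nu}=0$ for all $l$. In particular, it contains the all-ones array $\mathbf 1$. With $\epsilon_{l\nu}$ the standard basis of $\mathbb R^{q\times4}$, set
$$\mathbf x_{gl\nu}=(1,g,\dots,g^{2\Delta})\otimes\Pi_{\mathcal S_g}\epsilon_{l\nu}.$$
An input weight is now a polynomial $\mathbf w(t)$ of degree at most $2\Delta$ with values in $\mathbb R^{q\times4}$. Its pre-activations on block $g$ are $\Pi_{\mathcal S_g}\mathbf w(g)$.

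We will use the following interpolation property.

> (∗) Given a set $G$ of at most $\Delta$ blocks and arrays $\phi_g\in\mathcal S_g$ for $g\in G$, some weight has pre-activations $\phi_g$ on these blocks and negative pre-activations on all others.

To see this, take the Lagrange interpolant of the $\phi_g$ and subtract $B\prod_{g\in G}(t-g)^2\,\mathbf 1$ with $B$ large.

**Weights.** The helpers form $M$ pairs. Each pair has output weights $(1,0)$ and $(0,1)$. One pair has $\mathbf w(t)=\mathbf 1$ and is positive on all samples. For each $g<M$, one pair has pre-activations $\mathbf 1$ on block $g$ and is negative elsewhere.

The vector $Y_g-\overline E_g$ is orthogonal to $\mathcal E_g(\overline H)$. Hence there are numbers $\sigma_{gl}$ with
$$\langle Y_g-\overline E_g,E\rangle=\sum_{l\text{ assigned}}\sigma_{gl}\,\overline{\mathbf h}_{i(l)}\cdot E_l\qquad\text{for all }E\in\mathcal N_g\otimes\mathbb R^2. \tag{1}$$
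For a main neuron $i$ and a gadget $g$ in which it occurs, prescribe pre-activations $\phi$ on block $g$ as follows.

- If slot $l$ is assigned to $i$, choose $\phi_{l1},\phi_{l2}>0$ with $\alpha(\phi_{l1}-\phi_{l2})=4\sigma_{gl}$. Choose $\phi_{l3},\phi_{l4}<0$ with $\sum_\nu\kappa_\nu\phi_{l\nu}=0$.
- On all other slots, put $\phi_{l\nu}=-1$.

Then $\phi\in\mathcal S_g$, and (∗) provides $\overline{\mathbf w}_i$. This defines a smooth point $\overline{\mathbf P}$.

The same recipe attains arbitrary real values of $\phi_{l1},\phi_{l2}$ on the slots assigned to $i$. Therefore the inputs on which a main neuron is positive are linearly independent.

**Labels.** For $E=(E_{gl})$, let $\kappa\otimes E$ have the entry $\kappa_\nu E_{gl}$ at sample $(g,l,\nu)$. Let $\hat{\mathbf y}$ be the array of outputs at $\overline{\mathbf P}$, and define the labels by
$$\mathbf y=\hat{\mathbf y}+\kappa\otimes\overline E .$$

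Write $\rho(z)=\alpha^-z+\alpha\max(z,0)$. On block $g$, the linear part of each neuron lies in $\mathcal S_g$. So does the whole activation of each helper, whose sign is constant on the block. These terms are orthogonal to $\kappa\otimes E$ whenever $E\in\bigoplus_g\mathcal N_g\otimes\mathbb R^2$. For such $E$, equation (1) gives $\langle\hat{\mathbf y},\kappa\otimes E\rangle=4\langle Y-\overline E,E\rangle$. Hence
$$\langle\mathbf y,\kappa\otimes E\rangle=4\langle Y,E\rangle. \tag{2}$$

**Eliminating the input weights.** Near $\overline{\mathbf P}$, the output array is $TW$. Here $W$ collects the input weights, and the linear map $T$ depends linearly on the output weights. An array $R=(R_k)$ is orthogonal to the range of $T$ if and only if
$$\sum_k\rho'_{ik}(\mathbf h_i\cdot R_k)\,\mathbf x_k=0\qquad\text{for every neuron }i .$$
The output weights of each helper pair remain independent near $\overline{\mathbf P}$. We can therefore solve these conditions in turn.

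- For the everywhere positive pair, they say $\sum_kR_k\mathbf x_k^\top=0$, since $\alpha^+\ne0$.
- Given this, the condition for any other neuron says that $\sum(\mathbf h_i\cdot R_k)\mathbf x_k=0$ over the samples where it is positive, since $\alpha\ne0$.
- The other helper pairs thus give $\sum R_k\mathbf x_k^\top=0$ over each block $g<M$, and hence also over block $M$. Equivalently, $R=\kappa\otimes E$ with $E_g\in\mathcal N_g\otimes\mathbb R^2$.
- By linear independence, a main neuron $i$ gives $\mathbf h_i\cdot E_{gl}=0$ for each of its slots.

So the orthogonal complement of the range of $T$ is
$$\mathcal R(H)=\kappa\otimes\bigoplus_g\mathcal E_g(H).$$
It has constant dimension. Let the columns of $O(H)$ be an analytic orthonormal basis of the range of $T$, and put $z=O^\top(TW-\mathbf y)/\sqrt2$. By Pythagoras and (2),
$$\mathcal L=\tfrac12\|\Pi_{\mathcal R(H)}\mathbf y\|^2+\|z\|^2=2\sum_gV_g(H)+\|z\|^2 .$$
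The derivative $\partial_Wz=O^\top T/\sqrt2$ is onto, so $(H,z)$ extends to a coordinate system. The residual at $\overline{\mathbf P}$ is $-\kappa\otimes\overline E\in\mathcal R(\overline H)$, so $z(\overline{\mathbf P})=0$. This proves claim 1.

**Escape neurons.** At $\overline{\mathbf P}$, the sum $\sum\mathbf e_k\mathbf x_k^\top$ vanishes over each block. Hence $\mathbf D_i=\alpha\sum\mathbf e_k\mathbf x_k^\top$, summed over the samples where $i$ is positive. For a helper this is zero. For a main neuron, by linear independence, it is zero exactly when all these residuals vanish. This proves claim 2.

All steps use only rational linear algebra and interpolation, which gives the last assertion. ∎

## C Proof of Theorem 4.1

### C.1 Arithmetic with Directions

Take three *reference* neurons $a,b,c$ and *variable* neurons $1,\dots,p$, with
$$\overline{\mathbf h}_a=\overline{\mathbf h}_1=\dots=\overline{\mathbf h}_p=(0,1),\qquad\overline{\mathbf h}_b=(1,0),\qquad\overline{\mathbf h}_c=(1,-1).$$
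For $H$ near $\overline H$, let $\mathbf a\in\ell_a$ have first component $1$. Let $\mathbf b\in\ell_b$ be the vector with $\mathbf a+\mathbf b\in\ell_c$. Define $\xi_i$ by $\mathbf a+\xi_i\mathbf b\in\ell_i$. Writing $[\cdot,\cdot]$ for the determinant, $\xi_i$ is the cross-ratio
$$\xi_i=\frac{[\mathbf h_i,\mathbf h_a]\,[\mathbf h_c,\mathbf h_b]}{[\mathbf h_i,\mathbf h_b]\,[\mathbf h_c,\mathbf h_a]}. \tag{3}$$
When the reference lines are at their base positions, $\xi_i$ is the slope of $\ell_i$. So $\xi_1,\dots,\xi_p$ vanish at $\overline H$ and form part of a coordinate system.

**Lemma C.1.** *For every polynomial $f$, there is a gadget whose space is a line for all $H$ near $\overline H$. The line is spanned by a vector $E(H)$ with first slot $\mathbf a$ and last slot $f(\xi)\mathbf a$.*

*Proof.* Start with one slot assigned to $a$. It holds $\lambda\mathbf a$, with $\lambda$ free. Suppose some slot holds $F=\lambda\mu\,\mathbf a$, where $\mu$ is a monomial in $\xi$. We multiply $\mu$ by $\xi_i$ using four new slots.

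- Add a slot $F'$ assigned to $b$, and a slot equal to $F+F'$ assigned to $i$. The unique solution is $F'=\lambda\mu\xi_i\,\mathbf b$.
- Add a slot $F''$ assigned to $a$, and a slot equal to $F'+F''$ assigned to $c$. The unique solution is $F''=\lambda\mu\xi_i\,\mathbf a$.

Neither step restricts the earlier slots. Build every monomial of $f$ in this way. Then add one unassigned slot equal to the required linear combination. ∎

### C.2 Choosing the Targets

Let the gadget of Lemma C.1 have $q$ slots, and put $\Omega(H)=\|E(H)\|^2\ge1$. With target $Y$, its value is $\langle Y,E(H)\rangle^2/\Omega$.

Two of the $2q$ coordinates of $E(H)$ equal $1$ and $f(\xi)$, namely the first components of the first and last slots. Taking the second of these coordinate vectors as the target gives
$$V=f(\xi)^2/\Omega. \tag{4}$$

To obtain $f$ itself, form the direct sum of $2q-1$ copies of the gadget. In one copy, the target is the sum of the two distinguished coordinate vectors. In the others, the targets are the remaining $2q-2$ coordinate vectors. The total value is
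$$V=\frac{(1+f)^2+(\Omega-1-f^2)}{\Omega}=1+\frac{2f(\xi)}{\Omega}.$$
Apply Lemma B.2 to this single gadget. The network has $p+3$ main neurons and two helpers, and
$$\mathcal L=2+\frac4\Omega\,f(\xi)+\|z\|^2 .\qquad∎$$

## D Proof of Theorem 4.2

By inserting chains of copy gates, we may assume that each circuit variable feeds at most two gates. We may also assume that the output $o$ is a gate that feeds none. The number of gates remains $O(s)$.

Give each circuit variable $v$ a main neuron with base weight $(0,1)$, and let $\tau_v$ be the slope of its line. Below, a *unit* is a positive analytic function near $\overline H$.

To *anchor* a neuron $i$, add a single slot assigned to $i$, with no relation and with target $\overline{\mathbf h}_i$. Its value is $\|\overline{\mathbf h}_i\|^2\sin^2\omega_i$, where $\omega_i$ is the angle through which $\ell_i$ has turned.

### D.1 One Gadget for Each Gate

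Give each gate $v$ three reference neurons of its own, and anchor them. Apply Lemma C.1 and (4) to the gate polynomial, which is $v-\beta v'-\beta'v''$ or $v-v'v''$. This takes three multiplications, so the gadget has $1+12+1+3=17$ slots including the anchors.

Let $\gamma_v$ be the gate polynomial evaluated at the cross-ratios (3). The value of the gadget is a unit times $\gamma_v^2$, plus units times the squares of the three reference angles. When these angles vanish, $\gamma_v$ is the gate polynomial evaluated at the slopes $\tau$. The value at $\overline H$ is zero.

### D.2 A Cubic Term from One Escape Neuron

Add an anchored main neuron $o'$ with base weight $(1,-1)$. Let $\theta=\arctan\tau_o$ and $\omega=\omega_{o'}$. The angle between $\ell_o$ and $\ell_{o'}$ is $\psi=\pi/4+\omega-\theta$.

Consider three slots $E_1\in\ell_o$, $E_2\in\ell_{o'}$ and $E_3=E_1+E_2$, with target $((0,1),0,0)$. Parametrize this two-dimensional space by the signed lengths of $E_1$ and $E_2$. Its Gram matrix is
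$$\begin{pmatrix}2&\cos\psi\\ \cos\psi&2\end{pmatrix},$$
and the target acts as the functional $(\sin\theta,0)$. The value is therefore $2\sin^2\theta/(4-\cos^2\psi)$, which is zero at $\overline H$.

Take four copies with targets scaled by $2,1,1,1$. This multiplies the value by $7$. Add one more slot assigned to $o$, with target $(2,0)$ and value $4\cos^2\theta$. The sum is
$$\frac{14\sin^2\theta}{4-\cos^2\psi}+4\cos^2\theta=4+\frac{2\sin^2\theta\,\sin 2(\theta-\omega)}{4-\cos^2\psi}=4+U\,\tau_o^2(\tau_o-\zeta), \tag{5}$$
where $\zeta=\tan\omega$ and $U$ is a unit. Together with the anchor of $o'$, this is one regular gadget with $14$ slots.

### D.3 Putting the Gadgets Together

Each main neuron occurs in at most three gadgets. Lemma B.2 applies with $q=17$ and $\Delta=3$. It gives $d=4\cdot17\cdot7=476$ and width $O(p+s)$.

From now on, let $\xi$ be the slopes of the input variables. Let $\gamma$ list the functions $\gamma_v$, all reference angles, and $\zeta$. In the order of the circuit, with the angles first, the Jacobian is triangular with non-zero diagonal. So $(\xi,\gamma)$ is a coordinate system for the directions of the main neurons.

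On $\{\gamma=0\}$ we have $\tau_o=f(\xi)$. Hence $\tau_o=f(\xi)+\Lambda\cdot\gamma$ for some analytic $\Lambda$. Substitute this into (5) and expand the cubic in powers of $f$. We obtain
$$2\sum_gV_g=8+2Uf^3+2f^2\,\mathbf g\cdot\gamma+\gamma^\top Q\gamma,$$
with $\mathbf g$ analytic and $Q$ analytic and symmetric. The contribution of (5) to $Q$ vanishes at $\overline H$, because each of its terms carries a further factor $f$ or a component of $\gamma$. The gates and anchors contribute a positive diagonal matrix. So $Q$ is positive definite near $\overline H$, and completing the square gives
$$2\sum_gV_g=8+\big(2U-f\,\mathbf g^\top Q^{-1}\mathbf g\big)f^3+\|z'\|^2,\qquad z'=Q^{1/2}\gamma+f^2Q^{-1/2}\mathbf g .$$
The coefficient of $f^3$ is a unit. Since $f^2$ vanishes to second order, $z'$ can replace $\gamma$ as a set of coordinates. Thus $\overline{\mathbf P}$ realizes $f^3$ and is stationary.

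Every direct summand of every gadget has value zero at $\overline H$, except the slot with target $(2,0)$. That slot is assigned to $o$. By Lemmas B.2 and 3.1, $o$ is the only escape neuron. Rationality and running time follow from Lemma B.2. ∎

## E Proofs for Section 4.2

We use quantifier elimination in the following form (Basu et al., 2006, Theorem 14.16).

> **(QE)** An existential formula with $N$ quantified variables, at most two free variables, and polynomials of degree at most four is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(N)}$. If the input coefficients are integers of bit size at most $b$, the output coefficients are integers of bit size $b\,2^{O(N)}$.

### E.1 Proof of Corollary 4.4

A point realizing $-\xi^r$ with $r\ge2$ is a saddle of order $r$. Theorem 4.1 thus gives claim 1.

The polynomial $f=-\xi^{2^s}$ has a circuit with $s+1$ gates. Theorem 4.2 then gives order $3\cdot2^s$ at width $O(s)$. Any larger width is reached by adding main neurons that occur in no gadget.

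For the upper bound, let $v(\delta)\sim c\,\delta^r$ be the function in Definition 3.3. Near $\overline{\mathbf P}$, the loss is a quartic on each of finitely many closed polyhedral cones. For one of these cones $\mathcal C$ and all small $\delta$, the graph of $v$ is the upper boundary of
$$\{(\delta,v):\ \exists\,\mathbf P\in\mathcal C,\ \ \|\mathbf P-\overline{\mathbf P}\|^2\le\delta^2,\ \ \mathcal L(\overline{\mathbf P})-\mathcal L(\mathbf P)\ge v\}.$$
By (QE), for small $\delta$ this graph lies in the zero set of a non-zero polynomial of degree $2^{O(D)}$. Two of its monomials $\delta^iv^j$ and $\delta^{i'}v^{j'}$ must have the same order along the graph. So $r=(i-i')/(j'-j)\le2^{O(D)}$. Finally, $D=478m$. ∎

### E.2 Proof of Corollary 4.5

We adapt Peano's classical example. Put $N=2n+1$ and apply Theorem 4.1 to
$$f=(\xi_1^{N+1}-\xi_2^N)^2-\xi_1^{2N+4}.$$
This polynomial is critical at $0$ and negative along $(t^N,t^{N+1})$ for $t>0$. Hence $\overline{\mathbf P}$ is a saddle.

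Suppose the conclusion fails for a path of degree at most $n$. The function $f(\xi(t))$ is analytic, so it must be negative for all small $t>0$. Then $\xi_1\not\equiv0$ and $|\xi_1^{N+1}-\xi_2^N|<|\xi_1|^{N+2}$. The orders of vanishing at $t=0$ therefore satisfy
$$(N+1)\operatorname{ord}\xi_1=N\operatorname{ord}\xi_2 .$$
So $\operatorname{ord}\xi_1$ is a positive multiple of $N$.

In (3), however, only the factor $[\mathbf h_1,\mathbf h_a]$ vanishes at $\overline{\mathbf P}$. Along the path it is a polynomial of degree at most $2n<N$. This is a contradiction. ∎

### E.3 Proof of Corollary 4.6

Realize $\pm\xi^r$ by Theorem 4.1, and replace $\xi$ by $u^{1/r}\xi$. In the coordinates $X=(\xi,z,\eta)$, we then have
$$\mathcal L=\mathcal L(\overline{\mathbf P})\pm\xi^r+\|z\|^2 .$$
Gradient flow becomes $\dot X=-G(X)\nabla_X\mathcal L$, with $G$ analytic and positive definite. In a fixed neighborhood, there are constants $C_0,c_0>0$ with
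$$\|\dot X\|\le C_0\big(|\xi|^{r-1}+\|z\|\big),\qquad\tfrac{d}{dt}\|z\|\le-c_0\|z\|+C_0|\xi|^{r-1}. \tag{6}$$
Derivatives of norms are understood as right derivatives.

**Claim 1.** Take the minus sign, and let $R=\|X\|+(C_0/c_0)\|z\|$. By (6), $\dot R\le C|\xi|^{r-1}\le CR^{r-1}$. So $R^{2-r}$ decreases at a bounded rate. Growing from $R=O(\delta)$ to a fixed size takes time at least $c\,\delta^{2-r}$.

**Claim 2.** Take $r=3$ and the plus sign, and let $\mathcal W=\{\xi>0,\ \|z\|<\xi^{3/2}\}$. Where $\|z\|=\xi^{3/2}$ and $\xi>0$ is small, (6) gives
$$\tfrac{d}{dt}\big(\|z\|-\xi^{3/2}\big)\le-c_0\xi^{3/2}+O(\xi^2)<0 .$$
The other boundary points of $\mathcal W$ have $\xi=0$ and $z=0$. They are equilibria and cannot be reached in finite time. Hence a trajectory stays in $\mathcal W$ as long as it remains near $\overline{\mathbf P}$.

In $\mathcal W$, the gap $\Gamma=\mathcal L-\mathcal L(\overline{\mathbf P})$ satisfies $0<\Gamma\le2\xi^3$. Therefore $\|\nabla\mathcal L\|\ge c\,\Gamma^{2/3}$. Since $\dot\Gamma=-\|\nabla\mathcal L\|^2$, the trajectory has length at most $3\Gamma(0)^{1/3}/c$.

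Every trajectory starting in $\mathcal W$ close enough to $\overline{\mathbf P}$ thus remains in the neighborhood and converges to a critical point. That point has $\xi=0$ and $z=0$, and so it is a saddle. ∎

## F Proof of Theorem 4.7

**Hardness.** Schaefer (2013) proved that the following problem is $\exists\mathbb R$-complete. Given non-constant homogeneous integer polynomials $g_1,\dots,g_n$ of degree at most four, decide whether they have a common real zero other than the origin.

Given an instance, set
$$f(\xi)=\sum_jg_j(\xi)^2-\|\xi\|^{10}.$$
If a non-zero common zero exists, then $f<0$ along the ray through it. Otherwise, compactness of the sphere and homogeneity give $\sum_jg_j^2\ge c\|\xi\|^8$ for $\|\xi\|\le1$, with $c>0$. In that case $0$ is a local minimum of $f$.

The polynomial $f$ has a rational circuit of polynomial size. Theorem 4.2 produces, in polynomial time, a smooth stationary point with one escape neuron. This point is a local minimum if and only if the $g_j$ have no non-zero common zero.

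**Membership.** Consider the set
$$\mathcal A=\{\delta>0:\ \exists\,\mathbf P,\ \ \|\mathbf P-\overline{\mathbf P}\|^2\le\delta^2,\ \ \mathcal L(\mathbf P)<\mathcal L(\overline{\mathbf P})\}.$$
After introducing a variable for each activation value, $\mathcal A$ is defined by an existential formula of polynomial size and degree four. It is either empty or a half-line.

If $\inf\mathcal A$ is positive and finite, it is a root of a non-zero polynomial supplied by (QE). By Cauchy's root bound, it then exceeds $\delta_0=2^{-2^N}$, where $N$ is a fixed polynomial in the input length.

Hence $\overline{\mathbf P}$ fails to be a local minimum if and only if $\delta_0\in\mathcal A$. The number $\delta_0$ is defined from $1/2$ by $N$ squarings, so this condition is an existential sentence of polynomial size. Local minimality therefore lies in $\forall\mathbb R$. ∎
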